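\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\Conv}{Conv}

\title{A Short Proof of the Reduction to Adversarial Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bellemare et al.\ (2019) that the worst-case error of a state representation is attained on a finite set of \emph{adversarial value functions} (AVFs). Our argument considers the Bellman equations that maximize at some of the $n$ states and minimize at the rest. A single comparison of signs shows that every value function is a convex combination of their solutions. This yields at once the reduction to AVFs, the fact that AVFs come from deterministic policies, and the bound of $2^n$ on their number. No prior result on the value polytope is needed. The identity behind the comparison also gives the network-flow characterization of AVFs in a few lines.
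\end{abstract}

\section{Introduction}

An agent that improves its policy must approximate many value functions with the same features. \citet{bellemare19} therefore proposed to judge a representation by its largest approximation error over all stationary policies. Their main theorem reduces this maximum over a continuum of policies to a maximum over the \emph{adversarial value functions} (AVFs), the vertices of the convex hull of the set of value functions. They further showed that AVFs are realized by deterministic policies, obey a Bellman equation mixing maxima and minima, and number at most $2^n$ when there are $n$ states.

The approximation error is a convex function, so the work in this reduction lies in understanding the convex hull. The existing proof takes its description of the hull from \citet{dadashi19}, who obtain it by applying their line theorem one state at a time. Counting the vertices then takes a matrix-splitting analysis and an argument about normal cones.

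We begin instead by solving the mixed Bellman equations, one for each set of maximizing states. We then show that, in any given direction, any value function is matched or exceeded by one of these $2^n$ solutions. The only inequality involved is that an average lies between a minimum and a maximum. The comparison takes one paragraph, and it determines the hull and bounds its number of vertices in the same step.

The equations we use appear in the last step of the counting argument of \citet{bellemare19}, and the passage from signs of residuals to a convex hull is an idea of \citet{rohn89,rohn10}. Our contribution is to observe that, used together, they replace the rest of the proof.

\section{Setting}

Let $\langle \cX, \cA, r, P, \gamma \rangle$ be a Markov Decision Process with $n$ states, finitely many actions and discount $\gamma \in [0,1)$ \citep{puterman94}. We allow rewards $r(x,a)$; \citet{bellemare19} treat the case $r(x,a) = r(x)$. Let $\cP$ be the set of stationary, possibly stochastic policies. For $V \in \bR^n$ and $\pi \in \cP$, define
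\begin{equation*}
Q_V(x,a) := r(x,a) + \gamma \sum_{x'} P(x' \mid x,a) V(x'), \qquad
\cT^\pi V(x) := \sum_a \pi(a \mid x)\, Q_V(x,a).
\end{equation*}
In vector form $\cT^\pi V = r^\pi + \gamma P^\pi V$, where $P^\pi$ is a stochastic matrix. Hence $I - \gamma P^\pi$ is invertible and $\cT^\pi$ has a unique fixed point, the \emph{value function} $V^\pi$.

Write $\cV := \{V^\pi : \pi \in \cP\}$. An \emph{AVF}, also called an extremal vertex, is a vertex (extreme point) of the convex hull $\Conv(\cV)$. We let $\cP_v$ be the set of policies whose value function is an AVF.

A \emph{representation} $\phi : \cX \to \bR^d$ determines the subspace of $\bR^n$ formed by the functions $x \mapsto \phi(x)^\top \theta$, $\theta \in \bR^d$. With $\Pi_\phi$ the orthogonal projection onto this subspace, the best approximation to $V^\pi$ is $\hat V^\pi_\phi := \Pi_\phi V^\pi$.

Besides Banach's fixed point theorem, we use two textbook facts about the convex hull of a finite set \citep[Sections 11 and 18]{rockafellar70}. A point outside the hull is strictly separated from it by a hyperplane. The vertices of the hull belong to the finite set, and every point of the hull is a convex combination of them.

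\subsection{Flows and Residuals}

Given an \emph{interest function} $\delta \in \bR^n$, whose entries may have either sign, the \emph{network flow} of $\pi$ is the unique solution of
\begin{equation*}
d_\pi = \delta + \gamma (P^\pi)^\top d_\pi, \qquad \text{equivalently} \qquad \delta^\top = d_\pi^\top (I - \gamma P^\pi).
\end{equation*}
Since $(I - \gamma P^\pi) V^\pi = r^\pi$, every $V \in \bR^n$ satisfies
\begin{equation}\label{eq:residual}
\delta^\top (V - V^\pi) = d_\pi^\top (I - \gamma P^\pi)(V - V^\pi) = d_\pi^\top (V - \cT^\pi V).
\end{equation}
In particular, $V$ lies at least as far along $\delta$ as $V^\pi$ whenever the signs of the Bellman residual $V - \cT^\pi V$ agree with those of the flow.

\section{Representation Learning with Finitely Many Value Functions}

Identity \eqref{eq:residual} suggests looking for vectors whose residual has prescribed signs under \emph{every} policy. For a set of states $S \subseteq \cX$, consider the equation
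\begin{equation}\label{eq:mixed}
W(x) = \begin{cases}
\max_{a \in \cA} Q_W(x,a) & x \in S, \\
\min_{a \in \cA} Q_W(x,a) & x \notin S.
\end{cases}
\end{equation}
Our first result says that its solutions generate the convex hull of $\cV$ (all proofs are in the appendix).

\begin{lem}\label{lem:hull}
For each $S \subseteq \cX$, equation \eqref{eq:mixed} has a unique solution $W_S$, which is the value function of a deterministic policy. Moreover,
\begin{equation*}
\Conv(\cV) = \Conv\{W_S : S \subseteq \cX\}.
\end{equation*}
\end{lem}

The main theorem follows by convexity. We state it together with the bound on the number of AVFs \citep[Theorem 1 and Corollary 2]{bellemare19}.

\begin{thm}\label{thm:main}
There are at most $2^n$ AVFs, and each is the value function of a deterministic policy. For every representation $\phi$,
\begin{equation}\label{eq:main}
\max_{\pi \in \cP} \big\| \hat V^\pi_\phi - V^\pi \big\|_2^2 = \max_{\pi \in \cP_v} \big\| \hat V^\pi_\phi - V^\pi \big\|_2^2 .
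\end{equation}
More generally, every convex $F : \bR^n \to \bR$ attains its maximum over $\cV$ at an AVF.
\end{thm}

The last statement covers the best-approximation error in any norm, since the distance to a subspace is convex. It also recovers Lemma 1 of \citet{bellemare19}.

\begin{cor}\label{cor:linear}
For every $\delta \in \bR^n$, the maximum of $\delta^\top V$ over $\cV$ is attained at an AVF, and hence by a deterministic policy. For Lebesgue-almost every $\delta$, only one AVF attains it.
\end{cor}

\subsection{The Structure of Maximizing Policies}

By Lemma \ref{lem:hull}, each AVF solves \eqref{eq:mixed} for some $S$. The next result \citep[Theorem 2]{bellemare19} says that the flow tells us where to maximize and where to minimize. We do not need it for Theorem \ref{thm:main}, but it too follows directly from \eqref{eq:residual}.

\begin{thm}\label{thm:flow}
Fix $\delta \in \bR^n$. Then $\delta^\top V^\pi = d_\pi^\top r^\pi$ for all $\pi \in \cP$. If $\tilde\pi$ maximizes this quantity over $\cP$ and $V = V^{\tilde\pi}$, then
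\begin{equation*}
V(x) = \begin{cases}
\max_{a \in \cA} Q_V(x,a) & \text{if } d_{\tilde\pi}(x) > 0, \\
\min_{a \in \cA} Q_V(x,a) & \text{if } d_{\tilde\pi}(x) < 0.
\end{cases}
\end{equation*}
\end{thm}

\subsection{Relationship to the Original Proof}

The original proof of \eqref{eq:main} rests on Corollary 1 of \citet{dadashi19}, which places $\cV$ in the convex hull of the value functions of deterministic policies. That corollary comes from a recursive use of the line theorem. The line theorem in turn depends on two lemmas: one confines the values of partially fixed policies to an affine subspace, and the other analyzes mixtures of two policies that differ at one state. Lemma \ref{lem:hull} replaces this chain, and its conclusion is stronger, with $2^n$ specified generators in place of all deterministic policies.

To reach the bound $2^n$, \citet{bellemare19} start from a vertex and show that it solves \eqref{eq:mixed}. This requires Theorem \ref{thm:flow}, which they derive by splitting the transition matrix and comparing two flows through a series expansion. Since that theorem is silent where the flow vanishes, they also need a direction in the normal cone of the vertex whose flow has no zero entry. We avoid both steps by starting from the solutions of \eqref{eq:mixed} and comparing them with an arbitrary policy. No optimality condition is needed, and a state with zero flow simply contributes zero to \eqref{eq:residual}.

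The final appeal to convexity is classical. Indeed, if one asks nothing about the extreme points, \eqref{eq:main} is an instance of the maximum principle for convex functions \citep[Section 32]{rockafellar70} and holds for any compact set in place of $\cV$. What makes it a reduction is that the extreme points are finitely many and come from deterministic policies, and this is the part we simplify.

\subsection{Relationship to Interval Linear Systems}

Lemma \ref{lem:hull} is modelled on a theorem of \citet{rohn89}. For an $n \times n$ linear system whose coefficients vary independently in intervals, with all the matrices nonsingular, he showed that the convex hull of the solution set is generated by $2^n$ solutions indexed by sign vectors. That theorem does not apply here as stated, because a policy changes the entries in a row of $P^\pi$ jointly, but its mechanism carries over.

The mechanism is isolated by \citet{rohn10}: if a finite set $Y$ satisfies $\max_{y \in Y} p^\top (Ay - b) \ge 0$ for every $p$, then $Ay = b$ has a solution in $\Conv(Y)$. Our separation step, which we carry out directly, is the case $A = I - \gamma P^\pi$, $b = r^\pi$.

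\section{Related Work}

Several works have revisited the geometry of value functions since \citet{dadashi19}. \citet{wang22} give a more direct proof that $\cV$ is a finite union of convex polytopes, by decomposing it state by state. Their description implies that $\Conv(\cV)$ has finitely many vertices, but does not by itself identify them with deterministic policies or give the bound $2^n$. \citet{wu22} relate the boundary of $\cV$ to a hyperplane arrangement. More recently, \citet{anderson26} use interval and parametric linear systems to describe $\cV$ by inequalities, including under partial observability. We are not aware of an earlier derivation of Theorem \ref{thm:main} by comparison with the solutions of \eqref{eq:mixed}.

Our remaining tools are familiar. Equation \eqref{eq:mixed} defines the value of a turn-based game in which one player controls $S$ and the other its complement, and solving it by contraction goes back to \citet{shapley53}. Identity \eqref{eq:residual} is the performance difference identity \citep{kakade02}, written for signed initial weights and an arbitrary vector $V$. The proof of Theorem \ref{thm:flow} is the first-order condition associated with the policy gradient theorem \citep{sutton00}.

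\section{Conclusion}

We have derived the reduction to adversarial value functions, their determinism, the bound on their number and their flow structure from one identity for Bellman residuals. Lemma \ref{lem:hull} lists $2^n$ candidates that include every AVF. It does not assert that every candidate is a vertex, nor say which one is best for a given interest function. The latter limitation is to be expected, as \citet{bellemare19} show that maximizing $\delta^\top V^\pi$ is NP-hard.

\appendix

\section{Proof of Lemma \ref{lem:hull}}

We have $|Q_W(x,a) - Q_{W'}(x,a)| \le \gamma \|W - W'\|_\infty$, and taking a maximum or a minimum over $a$ preserves this bound. The right-hand side of \eqref{eq:mixed} is therefore a contraction, with a unique fixed point $W_S$. A deterministic policy $\mu$ that picks at each state an action attaining the maximum or minimum in \eqref{eq:mixed} satisfies $\cT^\mu W_S = W_S$. Hence $W_S = V^\mu \in \cV$.

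It remains to show that each $V^\pi$ lies in $\Conv\{W_S : S \subseteq \cX\}$. Take any $\delta \in \bR^n$ and set $S := \{x : d_\pi(x) > 0\}$. Since $\cT^\pi W_S(x)$ is an average of the numbers $Q_{W_S}(x,a)$, equation \eqref{eq:mixed} shows that $W_S - \cT^\pi W_S$ is nonnegative on $S$ and nonpositive elsewhere. The same is true of $d_\pi$, so by \eqref{eq:residual}
\begin{equation*}
\delta^\top (W_S - V^\pi) = d_\pi^\top (W_S - \cT^\pi W_S) \ge 0 .
\end{equation*}
As $\delta$ was arbitrary, no hyperplane strictly separates $V^\pi$ from the hull, and so $V^\pi$ belongs to it. \qed

\section{Proof of Theorem \ref{thm:main}}

By Lemma \ref{lem:hull}, the AVFs $U_1, \dots, U_m$ are among the $W_S$. Hence $m \le 2^n$ and each $U_i$ is the value function of a deterministic policy. Every $V^\pi$ is a convex combination $\sum_i \lambda_i U_i$, so for convex $F$,
\begin{equation*}
F(V^\pi) \le \sum_i \lambda_i F(U_i) \le \max_i F(U_i).
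\end{equation*}
Since each $U_i$ lies in $\cV$, the maximum of $F$ over $\cV$ exists and equals $\max_i F(U_i)$. Taking $F(V) = \|\Pi_\phi V - V\|_2^2$ gives \eqref{eq:main}. \qed

\section{Proof of Corollary \ref{cor:linear}}

Apply Theorem \ref{thm:main} to $F(V) = \delta^\top V$. If two distinct AVFs $U_i$ and $U_j$ both attain the maximum, then $\delta$ lies in the hyperplane orthogonal to $U_i - U_j$. There are finitely many such hyperplanes, each of measure zero. \qed

\section{Proof of Theorem \ref{thm:flow}}

Applying \eqref{eq:residual} to the zero vector gives $\delta^\top V^\pi = d_\pi^\top r^\pi$.

Now let $V = V^{\tilde\pi}$, and fix a state $x$ and an action $a$. For $\epsilon \in (0,1)$, let $\pi_\epsilon$ take action $a$ with probability $\epsilon$ when at $x$, and follow $\tilde\pi$ otherwise. The residual $V - \cT^{\pi_\epsilon} V$ equals $\epsilon\,(V(x) - Q_V(x,a))$ at $x$ and vanishes at all other states. By the optimality of $\tilde\pi$ and \eqref{eq:residual},
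\begin{equation*}
0 \le \delta^\top (V - V^{\pi_\epsilon}) = \epsilon\, d_{\pi_\epsilon}(x) \big( V(x) - Q_V(x,a) \big).
\end{equation*}
Divide by $\epsilon$ and let $\epsilon \to 0$. Matrix inversion is continuous, so $d_{\pi_\epsilon} \to d_{\tilde\pi}$ and
\begin{equation*}
d_{\tilde\pi}(x) \big( V(x) - Q_V(x,a) \big) \ge 0 \qquad \text{for all } a \in \cA.
\end{equation*}
Finally, $V(x) = \cT^{\tilde\pi} V(x)$ is an average of the numbers $Q_V(x,a)$. It therefore equals their maximum if $d_{\tilde\pi}(x) > 0$, and their minimum if $d_{\tilde\pi}(x) < 0$. \qed

\end{document}
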